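\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{con}{Condition}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\hb}{\hat\beta}
\newcommand{\tro}{\tilde\rho}
\newcommand{\tR}{\widetilde R}
\newcommand{\one}{\mathbf 1}
\newcommand{\EE}{\mathbb E}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\cov}{cov}
\newcommand{\rem}[1]{\medskip\noindent\textbf{\emph{Remark #1}}:}

\begin{document}
\title{\bf Log contrast models with Gaussian measurement errors: a counterexample and sharp worst-case rates for Eric Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The error-in-composition (Eric) Lasso of Tan, Xue, Yang and Zhan was stated to recover the signs of $s$ sufficiently large coefficients among $p$ when the sample size satisfies $n\gg s^4\log p$. We show that this is false as stated. On a three-part composition, the estimator has wrong signs for every tuning parameter and all large $n$. We then find the correct condition for independent Gaussian errors on the log scale. It involves an index $\pi$ that measures the share of the most abundant component. Suppose that $p\ge n$, $\log p=o(n)$, the original design conditions hold with fixed constants, and the nonzero coefficients lie in absolute value between a small constant and one. Eric Lasso is uniformly sign consistent if $s^{3/2}\{\pi+(\log p/n)^{1/2}\}\to0$. If this quantity diverges, there are designs on which it fails with probability tending to one, whatever the tuning parameter and the choice of nearest positive semidefinite matrix. Centring the log compositions removes $\pi$, but a sample size of order $s^3\log p$ remains necessary and sufficient in the worst case.
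\end{abstract}

\section{Introduction}
Sequencing experiments report the proportions of many taxa in each sample. The log contrast model \citep{ab84} relates such proportions to an outcome through coefficients that sum to zero, and \citet{lin14} developed its Lasso version. The proportions are measured with error. In the model of \citet{mc19}, each is multiplied by its own error factor and the vector is then rescaled to sum to one. This rescaling is called closure.

For unconstrained covariates with additive errors, \citet{lw12} subtracted the error covariance from the Gram matrix and studied the resulting nonconvex Lasso. Its selection properties were obtained by \citet{so15} and \citet{lw17}, and \citet{be17} found minimax estimation rates. The CoCoLasso of \citet{dz17} restores convexity by replacing the corrected matrix with a nearest positive semidefinite matrix in the maximum norm. It is sign consistent for $n\gg s^2\log p$ under a uniform irrepresentable condition. For compositions, \citet{shi22} gave minimax rates in a count model, \citet{zw24} studied inference by regression calibration, and \citet{li26} gave estimation and group recovery bounds for a projection in additive log-ratio coordinates. The lower bounds in this literature apply to all estimators, so they do not measure the cost of the projection.

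\citet{tan24} applied the projection to the observed log compositions and called the result Eric Lasso. Their Theorem 1 asserts an $\ell_\infty$ bound and sign consistency. Their Remarks 3 and 4 summarize the requirements as $n\gg s^4\log p$ and a smallest signal much larger than $s(\log p/n)^{1/2}$, and attribute the fourth power to the zero-sum constraint. We ask how far this theorem can be improved.

The theorem first needs a correction. Closure biases the entries of the corrected Gram matrix. The bias cancels in every log contrast, but the projection can turn it into a bias that does not cancel. We give a counterexample with $p=3$. For independent Gaussian errors and bounded coefficients, we then show that the worst-case signal strength needed by Eric Lasso has order
\begin{equation}\label{rate}
\kappa s\left\{\pi+(\log p/n)^{1/2}\right\}.
\end{equation}
Here $\pi$ measures the share of the most abundant taxon. The design quantity $\kappa$ can be as large as $\sqrt s$ under the conditions of \citet{tan24}, and cannot be of larger order. The upper bound is nonasymptotic. Each term has a matching lower bound when $s\to\infty$, $\kappa$ exceeds a constant, and the growth conditions of Theorem \ref{lower} hold. Thus the exponent $4$ can be lowered to $3$ and no further, and the missing condition on $\pi$ cannot be met by collecting more samples.

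The main difficulty is that the projection has no closed form and is usually not unique. We construct designs on which its optimal value can be found to first order, and on which this value determines a whole block of every minimizer. The argument uses the standard duality between the maximum and entrywise $\ell_1$ norms, familiar from sparse principal component analysis \citep{da07}. The upper bound uses the primal-dual witness method of \citet{wa09}, as adapted to contrasts by \citet{lin14}.

Section \ref{method} defines the estimators and isolates the closure term. Section \ref{theory} states the results, and Section \ref{dis} discusses their scope. All proofs are in the supplementary materials that follow the references.

\section{Methods}\label{method}
\subsection{Preliminaries}
Let $U_1,\dots,U_n$ be deterministic compositions with $p$ positive parts. We observe
\begin{equation}\label{model}
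O_{ij}=\frac{U_{ij}e^{B_{ij}}}{\sum_kU_{ik}e^{B_{ik}}},\qquad y=X\beta^*+\epsilon,\qquad \one^\top\beta^*=0,
\end{equation}
where $X=J\log U$, the matrix $J=I_n-\one\one^\top/n$ centres the columns, and $\epsilon\sim N(0,\sigma^2I_n)$ is independent of $B$. The rows $B_i$ are independent and identically distributed, with mean zero and known covariance $\Sigma_B$. We call the errors \emph{sub-Gaussian} if $\EE\exp(u^\top B_i)\le\exp(\tau^2\|u\|_2^2/2)$ for all $u$. We call them \emph{Gaussian} if $B_i\sim N(0,\tau^2I_p)$ with $\tau>0$.

A \emph{contrast} is a vector whose entries sum to zero. Let $S$ be the support of $\beta^*$, and put
\[
\beta_{\min}=\min_{j\in S}|\beta_j^*|,\qquad \Sigma=X^\top X/n,\qquad \omega=(\log p/n)^{1/2}.
\]
For a matrix, $\|\cdot\|_{\max}$ is the largest absolute entry and $\|\cdot\|_\infty$ is the largest absolute row sum. Throughout, $\max_j\Sigma_{jj}\le1$, $\|\beta^*\|_\infty\le1$ and $\omega\le1$. The parameters $\tau$ and $\sigma$ do not vary with $n$.

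Set $Z=J\log O$, $\hS=Z^\top Z/n-\Sigma_B$ and $\tro=Z^\top y/n$. A \emph{projection} of a symmetric matrix $\Gamma$ is any minimizer of $\|K-\Gamma\|_{\max}$ over $K\succeq0$. An Eric Lasso solution is any
\begin{equation}\label{lasso}
\hb\in\mathop{\arg\min}_{\one^\top\beta=0}\left\{\tfrac12\beta^\top K\beta-\tro^\top\beta+\lambda\|\beta\|_1\right\},
\end{equation}
where $K$ is a projection of $\hS$ and $\lambda\ge0$. This is the estimator of \citet{tan24}, written without a reference component.

\subsection{The closure term and a centred estimator}
Define $Y=X+JB$ and $\ell_i=\log\sum_jU_{ij}e^{B_{ij}-\tau^2/2}$. Model \eqref{model} gives $Z=Y-J\ell\one^\top$. With $\hS^\circ=Y^\top Y/n-\Sigma_B$, it follows that
\begin{equation}\label{closure}
\hS=\hS^\circ-m\one^\top-\one m^\top+\gamma\one\one^\top,\qquad m=Y^\top\ell/n,\qquad\gamma=\|J\ell\|_2^2/n.
\end{equation}
The proof of \citet{tan24} takes the entries of $\hS$ to be close to those of $\Sigma$. This is true of the unobserved matrix $\hS^\circ$, but need not be true of $\hS$. The two agree as bilinear forms on contrasts, whereas the projection uses every entry.

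We measure the closure term by
\[
\pi_U=\Big(\frac1n\sum_{i=1}^n\max_jU_{ij}^2\Big)^{1/2}\in[1/p,1],
\]
the root mean square of the dominance index of \citet{bp70}.

The term can be removed before projecting. For $H=I_p-\one\one^\top/p$ we have $H\hS H=H\hS^\circ H$. We call \eqref{lasso} the \emph{centred} Eric Lasso when $K$ is a projection of $H\hS H$.

\rem{1} The centred estimator is the obvious repair through the centred log-ratio transformation \citep{ai86}. Additive log ratios, as in \citet{li26}, also remove the closure term but require a reference taxon. Centring keeps the permutation invariance that motivated Eric Lasso.

\section{Theoretical analysis}\label{theory}
We work under the two conditions of \citet{tan24}.

\begin{con}\label{c1}
The smallest eigenvalue of $\Sigma_{SS}$ is at least $C_{\min}>0$.
\end{con}

Let the columns of $P$ be a basis of the contrasts in $\mathbb R^S$, and put
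\[
A=P(P^\top\Sigma_{SS}P)^{-1}P^\top,\qquad\phi=\|A\|_\infty.
\]
For $j\notin S$, let $v_j$ minimize $v^\top\Sigma v$ among contrasts supported on $S\cup\{j\}$ whose $j$th entry is one. Equivalently, $v_j$ is the contrast of this form for which $\Sigma v_j$ is constant on $S$.

\begin{con}\label{c2}
For some $\xi\in(0,1]$, $\ |v_j^\top\sgn(\beta^*)|\le1-\xi$ for all $j\notin S$.
\end{con}

Expanding $v_j$ in log ratios to a reference component in $S$ gives the form of this condition used by \citet{lin14} and \citet{tan24}. Let $\kappa_U=\max_{j\notin S}\|v_j\|_1$, with $\kappa_U=1$ if $S^c$ is empty. We show in the supplement that
\begin{equation}\label{kappa}
\kappa_U\le\min\left\{1+3(|S|/C_{\min})^{1/2},\ 2+2\phi\nu\right\},\qquad \nu=\max_j\sum_{k\in S}|\Sigma_{jk}|.
\end{equation}

\begin{theorem}[counterexample]\label{counter}
Let $p=3$ and $\beta^*=(-\frac12,-\frac12,1)^\top$, and let the errors be Gaussian with $\tau$ sufficiently small. There is a sequence of compositions for which $\Sigma$ converges to a positive definite matrix with diagonal entries below one, and the following holds. Almost surely, for all large $n$, every Eric Lasso solution has $\sgn(\hb)\ne\sgn(\beta^*)$, and hence $\|\hb-\beta^*\|_\infty\ge\frac12$.
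\end{theorem}

Here Condition \ref{c1} holds for large $n$, Condition \ref{c2} is vacuous, and $\phi$ is bounded. Both parts of Theorem 1 of \citet{tan24} therefore fail for small fixed $\lambda$. The next result is a corrected version.

\begin{theorem}[error bound and sign consistency]\label{upper}
Assume Conditions \ref{c1} and \ref{c2} and $|S|\le s$. Put $\delta=\omega+\pi_U$ for Eric Lasso with Gaussian errors, and $\delta=\omega$ for the centred Eric Lasso with sub-Gaussian errors. There is a constant $C$, depending only on $\tau$ and $\sigma$, such that the following holds with probability at least $1-C/p$. For every projection and every $\lambda$ with
\[
C\kappa_Us\delta/\xi\le\lambda<\beta_{\min}/(2\phi),
\]
problem \eqref{lasso} has a unique solution, which satisfies
(a) $\|\hb-\beta^*\|_\infty\le2\phi\lambda$ and (b) $\sgn(\hb)=\sgn(\beta^*)$.
\end{theorem}

Our main result shows that neither term of $\kappa_Us(\omega+\pi_U)$ can be reduced in order.

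\begin{theorem}[lower bounds]\label{lower}
Let the errors be Gaussian. There are $c\in(0,1)$ and $\kappa_0$, depending only on $\tau$, with the following property. Let $n,s\to\infty$, $\kappa_0\le\kappa\le\sqrt s$ and $0<b\le1$, where $\kappa$ and $b$ may vary with $n$. Consider either case:
\begin{enumerate}
\item[(i)] sampling: $p\ge n$, $\pi=2/p$ and $\delta=\omega$;
\item[(ii)] closure: $p\pi\to\infty$, $\omega=o(\pi)$ and $\delta=\pi$.
\end{enumerate}
Suppose $s\delta\to0$. For large $n$ there are $(U,\beta^*)$ satisfying Conditions \ref{c1} and \ref{c2} with
\[
C_{\min}=1,\quad\xi=\tfrac12,\quad\phi\le2,\quad|S|\le s,\quad\beta_{\min}=b,\quad\kappa_U\le\kappa,\quad\pi_U\le\pi,
\]
such that, with probability tending to one, for all projections and all $\lambda\ge0$:
\begin{enumerate}
\item[(a)] every Eric Lasso solution with at most $2s$ nonzero entries satisfies
\[
\|\hb-\beta^*\|_\infty\ge c\min(1,\kappa s\delta);
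\]
\item[(b)] if $b\le c\min(1,\kappa s\delta)$, no Eric Lasso solution has the signs of $\beta^*$.
\end{enumerate}
In case (i), the same conclusions hold for the centred Eric Lasso.
\end{theorem}

\begin{corollary}[threshold for sign consistency]\label{cor}
Let the errors be Gaussian, and let $n\to\infty$ with $p\ge n$, $\log p=o(n)$ and $2/p\le\pi\le1$. Fix positive constants $C_{\min}\le1$, $\xi\le\frac12$, $\bar\phi\ge2$ and $b\le c$. Let $\mathcal C$ contain all $(U,\beta^*)$ satisfying Conditions \ref{c1} and \ref{c2} with $\phi\le\bar\phi$, $|S|\le s$, $\beta_{\min}\ge b$ and $\pi_U\le\pi$.
\begin{enumerate}
\item[(a)] If $s^{3/2}(\omega+\pi)\to0$, Eric Lasso with $\lambda=b/(4\bar\phi)$ is sign consistent uniformly over $\mathcal C$.
\item[(b)] If $s^{3/2}(\omega+\pi)\to\infty$, then
\[
\inf_{\mathcal C}\pr\{\text{some Eric Lasso solution has the signs of }\beta^*\}\to0.
\]
\end{enumerate}
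Both statements hold for the centred Eric Lasso with $\omega$ in place of $\omega+\pi$.
\end{corollary}

\rem{2} The sparsity that Eric Lasso can handle uniformly over $\mathcal C$ thus has order $\min\{(n/\log p)^{1/3},\pi^{-2/3}\}$. Case (ii) of Theorem \ref{lower} places no upper limit on $n$. The lower bounds hold for all $\lambda$ at once, so they cover cross-validation and oracle tuning.

\rem{3} The constants of \citet{tan24} depend on $\nu$ as well as $\phi$. When both are bounded, \eqref{kappa} and Theorem \ref{upper} reduce their $s^4\log p$ to $s^2\log p$, provided $s\pi_U\to0$ or the estimator is centred. When only $\phi$ is bounded, case (i) with $\kappa=\sqrt s$ shows that $\beta_{\min}\gg s\omega$ is insufficient, even if $n\gg s^4\log p$. The loss relative to CoCoLasso arises because Condition \ref{c2} controls only one signed sum of the entries of $v_j$. The analogue of the condition of \citet{dz17} would be $\|(v_j)_S\|_1<1$. That is impossible for contrasts, since the entries of $(v_j)_S$ sum to $-1$.

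\section{Discussion}\label{dis}
The two terms of \eqref{rate} have a common mechanism. One taxon receives a negative corrected variance, through closure or through sampling error. To repair it at the least cost in maximum norm, the projection moves almost all entries among the active taxa by the full permitted amount, in a rank-one sign pattern. These changes accumulate in the optimality condition of an inactive taxon.

Our lower bounds concern these estimators and are not minimax bounds. For fixed $b$, the designs used in Theorem \ref{lower} are easy for other methods. By Lemma \ref{dev} below, the signs are recovered by discarding taxa with $(H\hS H)_{jj}<\frac12$ and thresholding the remaining entries of $H\tro$ at $b/2$.

The results describe the worst case and do not contradict the simulations of \citet{tan24}. For example, when $p$ is fixed and the limit of $\hS$ is positive semidefinite, closure does no asymptotic harm. Our high-dimensional designs contain nearly constant, highly collinear inactive taxa, as Conditions \ref{c1} and \ref{c2} allow. We have not determined the rates under an added restricted eigenvalue condition, or the size of the closure term for correlated errors. The guarantee for the centred estimator does cover correlated sub-Gaussian errors, and we recommend centring before the projection.

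\clearpage
\noindent{\Large Supplementary Materials}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

\section*{A Proofs}
Constants $C$ depend only on $\tau$ and $\sigma$ and may change between lines. We write $e_j$ for a coordinate vector, $\one_S$ for the indicator of $S$, and $X_j$, $Y_j$, $B_{\cdot j}$ for columns. A bar denotes an average over samples. Vectors indexed by a subset are extended by zero. A contrast $\hb$ solves \eqref{lasso} if and only if
\begin{equation}\label{kkt}
\tro-K\hb=\mu\one+\lambda\hat z
\end{equation}
for some scalar $\mu$ and some subgradient $\hat z$ of the $\ell_1$ norm at $\hb$. Put $\zeta=Y^\top y/n-\Sigma\beta^*$. Every contrast $v$ satisfies $v^\top\tro=v^\top(\Sigma\beta^*+\zeta)$.

\begin{lemma}\label{dev}
Let the errors be sub-Gaussian and let $u$ be a fixed vector. With probability at least $1-Cp^{-2}$,
\[
\|(\hS^\circ-\Sigma)u\|_\infty\le C\omega(\|u\|_2+n^{-1/2}\|Xu\|_2),\qquad
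\|\zeta\|_\infty\le C\omega(1+n^{-1/2}\|X\beta^*\|_2).
\]
With probability at least $1-C/p$, $\|\hS^\circ-\Sigma\|_{\max}\le C\omega$, where this constant depends only on $\tau$.
\end{lemma}
\begin{proof}
Since $JX=X$,
\begin{align}
\hS^\circ-\Sigma&=(X^\top B+B^\top X)/n+(B^\top B/n-\Sigma_B)-\bar B\bar B^\top,\label{expand}\\
\zeta&=(B^\top X\beta^*+X^\top\epsilon+B^\top\epsilon)/n-\bar B\bar\epsilon.\nonumber
\end{align}
Each coordinate to be bounded is made up of centred sub-Gaussian sums, centred averages of independent subexponential variables, and products of two sub-Gaussian averages. The sub-Gaussian tail bound, Bernstein's inequality and a union bound give the first claim. The second follows by taking $u=e_1,\dots,e_p$.
\end{proof}

\begin{lemma}[closure bias]\label{bias}
Let the errors be Gaussian and put $D=(n^{-1}\sum_i\|U_i\|_2^4)^{1/2}$. Then $\EE\gamma\le CD$ and, with probability at least $1-C/p$,
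\[
\|\hS-\Sigma+\tau^2(\bar U\one^\top+\one\bar U^\top)\|_{\max}\le C(\omega+D).
\]
On this event, $\|\hS-\Sigma\|_{\max}\le C(\omega+\pi_U)$.
\end{lemma}
\begin{proof}
Let $V_i=e^{\ell_i}=\sum_jU_{ij}e^{B_{ij}-\tau^2/2}$. The summands are independent, so $\EE V_i=1$ and $\EE(V_i-1)^4\le C\|U_i\|_2^4$. By Jensen's inequality, $V_i^{-1}\le\exp(\tau^2/2-U_i^\top B_i)$, so $\EE V_i^{-4}\le C$. For $V>0$,
\[
|\log V|\le|V-1|(1+V^{-1}),\qquad0\le V-1-\log V\le(V-1)^2/V.
\]
H\"older's inequality therefore gives $\EE\ell_i^2+|\EE\ell_i|\le C\|U_i\|_2^2$. Since $\gamma\le\|\ell\|_2^2/n$, we obtain $\EE\gamma\le CD$.

The gradient of $\ell_i$ in $B_i$ is $O_i$. Gaussian integration by parts gives $\EE(B_{ij}\ell_i)=\tau^2\EE O_{ij}$, and
\[
|\EE O_{ij}-U_{ij}|=U_{ij}\left|\EE\{e^{B_{ij}-\tau^2/2}(1-V_i)/V_i\}\right|\le CU_{ij}\|U_i\|_2\le C\|U_i\|_2^2.
\]
As $\|O_i\|_2\le1$, Gaussian concentration shows that $\ell_i-\EE\ell_i$ is sub-Gaussian with parameter $\tau^2$. Now write
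\[
m_j=X_j^\top\ell/n+B_{\cdot j}^\top\ell/n-\bar B_j\bar\ell.
\]
The first term has mean at most $CD$ in absolute value, by Cauchy--Schwarz and $\|X_j\|_2^2\le n$. The second has mean within $CD$ of $\tau^2\bar U_j$. By the tail bounds used in Lemma \ref{dev}, with probability at least $1-C/p$, both terms are within $C\omega$ of their means for all $j$, the third is at most $C\omega$ in absolute value, and $\|\ell\|_2^2/n\le C(D+\omega)$. Substitution in \eqref{closure} proves the expansion. The last claim follows from $\bar U_j\le\pi_U$ and $D\le\pi_U$, the latter because $\|U_i\|_2^2\le\max_jU_{ij}$.
\end{proof}

\begin{lemma}\label{slack}
If $\Gamma+E\succeq0$ and $d'=\|E\|_{\max}$, then for every vector $w$,
\[
\sum_{j,k}|w_jw_k|\,|E_{jk}-d'\sgn(w_jw_k)|\le d'\|w\|_1^2+w^\top\Gamma w.
\]
\end{lemma}
\begin{proof}
The left side equals $d'\|w\|_1^2-w^\top Ew$, and $w^\top Ew\ge-w^\top\Gamma w$.
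\end{proof}

\subsection*{Proof of Theorem \ref{counter}}
Let $u=(3,1,\tau)^\top/(4+\tau)$, $u_0=(3,1,0)^\top/4$ and
\[
\Omega=\frac18\begin{pmatrix}3&-9&27\\-9&27&-81\\27&-81&275\end{pmatrix}.
\]
Since $8\Omega=3(1,-3,9)^\top(1,-3,9)+32e_3e_3^\top$, this matrix is positive semidefinite, with kernel spanned by $u_0$. In particular, it is positive definite on contrasts. Draw $W_i\sim N(0,\Omega)$ independently and set $U_{ij}\propto u_je^{\tau W_{ij}}$. We prove the claims almost surely under the joint law. By Fubini's theorem they then hold for almost every fixed sequence of compositions.

The law of $U_1$ has a positive density on the simplex, where no nonzero linear combination of the log coordinates is constant. Hence the limit $\cov(\log U_1)$ of $\Sigma$ is positive definite. Also $\hS\to\cov(\log O_1)-\tau^2I$, and $v^\top\tro\to\tau^2v^\top\Omega\beta^*$ for each contrast $v$.

As $\tau\to0$, the function $\tau^{-1}\log\sum_ju_je^{\tau x_j}$ tends to $u_0^\top x$, and its absolute value is at most $\|x\|_\infty$. Dominated convergence gives $\tau^{-2}\cov(\log U_1)\to\Omega$, so the diagonal entries are below one for small $\tau$. It also gives
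\[
\tau^{-2}\cov(\log O_1)-I\to M:=(I-\one u_0^\top)(\Omega+I)(I-u_0\one^\top)-I.
\]
Put $g=(1,1,-1)^\top$ and $K_0=M+\frac{11}{16}gg^\top$. Then
\[
16M=\begin{pmatrix}-8&-24&52\\-24&56&-156\\52&-156&560\end{pmatrix},\qquad
16K_0=\begin{pmatrix}3&-13&41\\-13&67&-167\\41&-167&571\end{pmatrix}.
\]
The leading $2\times2$ block of $K_0$ is positive definite, and $K_0w=0$ for $w=(18,1,-1)^\top$. Thus $K_0\succeq0$ and $w^\top Mw=-\frac{11}{16}\|w\|_1^2$. Any projection of $M$ has $d'\le\frac{11}{16}$, so the right side in Lemma \ref{slack} is at most zero. This forces $d'=\frac{11}{16}$ and $E=d'gg^\top$. Hence $K_0$ is the unique projection of $M$. By compactness, all projections of matrices near $M$ are near $K_0$.

For the contrast $v=(-10,7,3)^\top$,
\[
16v^\top\Omega\beta^*=-48,\qquad16v^\top K_0(e_3-e_1)=132,\qquad16v^\top K_0(e_3-e_2)=36.
\]
Projection commutes with positive scaling. So for small $\tau$ and all large $n$, we have $v^\top\tro<0$, and every projection $K$ of $\hS$ has $v^\top K(e_3-e_j)>0$ for $j=1,2$. A contrast $\hb$ with the signs of $\beta^*$ is a positive combination of $e_3-e_1$ and $e_3-e_2$. It therefore satisfies $v^\top(\tro-K\hb)<0$. But \eqref{kkt} requires this number to equal $\lambda v^\top\sgn(\beta^*)=6\lambda\ge0$. \qed

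\subsection*{Proof of \eqref{kappa} and Theorem \ref{upper}}
The matrix $A$ is symmetric, its range is the space of contrasts on $S$, and its kernel is spanned by $\one_S$. Moreover, $A\Sigma_{SS}u=u$ for contrasts $u$ on $S$.

Fix $k\in S$. By minimality, $\|Xv_j\|_2\le\|X(e_j-e_k)\|_2\le2\sqrt n$. Hence $\|X_S(v_j)_S\|_2\le3\sqrt n$ and $\|(v_j)_S\|_2\le3C_{\min}^{-1/2}$, which gives the first bound in \eqref{kappa}. The second follows from $v_j=e_j-e_k-A\{\Sigma(e_j-e_k)\}_S$.

As in \citet{dz17}, if $K$ is a projection of $\Gamma$ and $K'\succeq0$, then $\|K-K'\|_{\max}\le2\|\Gamma-K'\|_{\max}$. Take $K'=\Sigma$ for Eric Lasso and $K'=H\Sigma H$ for the centred version. By Lemmas \ref{dev} and \ref{bias}, with probability at least $1-C/p$, all contrasts $u,u'$ satisfy
\begin{equation}\label{close}
|u^\top(K-\Sigma)u'|\le\delta_1\|u\|_1\|u'\|_1,\qquad|u^\top(\tro-\Sigma\beta^*)|\le s\delta_1\|u\|_1,
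\end{equation}
where $\delta_1=C\delta$. Choose the constant in the theorem so that $\lambda\ge4\kappa_Us\delta_1/\xi$. Then $s\delta_1\le\lambda/4$ and $\phi s\delta_1\le1/8$.

\medskip\noindent\textbf{Part I: the active coordinates.}
Let $z^*=\sgn(\beta^*)$. On contrasts supported on $S$, consider the map
\[
\Delta\mapsto A\{\tro-\Sigma\beta^*-(K-\Sigma)(\beta^*+\Delta)-\lambda z^*\}_S.
\]
The rows of $A$ are contrasts of $\ell_1$ norm at most $\phi$. By \eqref{close}, the map is a contraction in $\ell_\infty$ with constant at most $1/8$. Its fixed point satisfies
\[
\|\Delta\|_\infty\le\tfrac87\phi(2s\delta_1+\lambda)\le2\phi\lambda<\beta_{\min}.
\]
Thus $\hb=\beta^*+\Delta$ has signs $z^*$ and $\|\hb\|_1\le2s$. The fixed point equation says that $A(\tro-K\hb-\lambda z^*)_S=0$. So for some $\mu$, the vector $r=\tro-K\hb-\mu\one$ equals $\lambda z^*$ on $S$.

\medskip\noindent\textbf{Part II: the inactive coordinates.}
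For $j\notin S$ we have $v_j^\top\Sigma\Delta=0$, and hence
\[
|r_j+\lambda v_j^\top z^*|=|v_j^\top r|=|v_j^\top\{\tro-\Sigma\beta^*-(K-\Sigma)\hb\}|\le3\kappa_Us\delta_1<\xi\lambda.
\]
Condition \ref{c2} gives $|r_j|<\lambda$, so \eqref{kkt} holds. At any contrast $\beta$, the objective exceeds its value at $\hb$ by
\[
\tfrac12(\beta-\hb)^\top K(\beta-\hb)+(\lambda\|\beta\|_1-r^\top\beta).
\]
Both terms are nonnegative. If both vanish, $u=\beta-\hb$ is supported on $S$ and $Ku=0$. Then $u=-A\{(K-\Sigma)u\}_S$, and the contraction bound gives $u=0$. \qed

\subsection*{Proof of Theorem \ref{lower}}
In both cases, $p\to\infty$, $s=o(p)$ and $s\omega\to0$. In particular, $s=o(n)$ and $\log p=o(n)$.

\medskip\noindent\textbf{Part I: the design.}
Let $q$ be the largest multiple of $8$ with $q+2\le s$, and let $\theta=1/50$. Divide the taxa into a set $S_1$ of size $q$, two taxa $j_+,j_-$, one taxon $j_0$, and the remaining set $N$. Put $S=S_1\cup\{j_+,j_-\}$ and $T=S\cup\{j_0\}$.

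Choose sign vectors $z,h,h'$ on $S_1$ so that $(z_j,h_j,h_j')$ takes each of its eight values equally often. Let $g=\sgn(z+h+h')$. Then $z,h,g$ are contrasts, and
\begin{equation}\label{signs}
h^\top z=0,\qquad g^\top z=g^\top h=q/2,\qquad g^\top g=q.
\end{equation}
The coefficient vector is $\beta^*=z+b(e_{j_+}-e_{j_-})$.

Let $x_i'=(-1)^i\chi$, with $\chi>0$ chosen so that $x=Jx'$ has norm $\theta(n/q)^{1/2}$. Then $\chi\to0$. Take orthogonal centred vectors $f_j\in\mathbb R^n$, $j\in T$, of norm $\sqrt n$. After a rotation of the space of centred vectors, we may assume that $(\theta/q)\sum_jg_jf_j=x$. Choose signs $\eta_k$, $k\in N$, with $|\sum_k\eta_k|\le1$, and define
\[
X^0_j=f_j\ \ (j\in S),\qquad X^0_{j_0}=\frac12f_{j_0}+\frac\kappa{2q}\sum_jh_jf_j,\qquad X^0_k=-\eta_kx\ \ (k\in N).
\]
Let $\Sigma^0=(X^0)^\top X^0/n$. Since $\|\kappa h/(2q)\|_2^2\le1/2$, the vectors $f_j$ are obtained from $X_T^0$ through a matrix of operator norm at most $3$. Thus $\Sigma_{TT}^0\succeq I/9$. For $k\in N$, the vector
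\[
w^k=e_k+\eta_k\theta g/q
\]
satisfies $\Sigma^0w^k=0$ and $\|w^k\|_1=1+\theta$.

Next choose weights $u_k$, $k\in N$, with total $1/2$ in each of the two sign classes. In case (i) the weights are equal within each class. In case (ii) one taxon $k_1$ has weight $\pi/2$, and the others are equal within each class. Set
\[
U_{ij}=\varepsilon e^{X^0_{ij}}\ \ (j\in T),\qquad
U_{ik}=\Big(1-\sum_{j\in T}U_{ij}\Big)\frac{u_ke^{-\eta_kx_i'}}{\cosh\chi}\ \ (k\in N),
\]
with $\varepsilon>0$ so small that $\sum_{j\in T}U_{ij}\le(np)^{-2}$ for all $i$. The rows sum to one, because $\sum_ku_ke^{-\eta_kx_i'}=\cosh\chi$. Moreover, $X_T=X_T^0$ and $\|X-X^0\|_{\max}=O\{(np)^{-2}\}$. Hence $\|\Sigma-\Sigma^0\|_{\max}=O\{(np)^{-2}\}$.

For large $n$ we have $\max_j\Sigma_{jj}\le1$ and $\pi_U\le\pi$. Since $\Sigma_{SS}=I$, we have $C_{\min}=1$, $A=I-\one_S\one_S^\top/|S|$ and $\phi\le2$. Furthermore,
\[
v_j=e_j-\Sigma_{Sj}-(1-\one_S^\top\Sigma_{Sj})\one_S/|S|.
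\]
For $j=j_0$, this gives $v_j^\top\sgn(\beta^*)=0$ and $\|v_j\|_1\le2+\kappa/2$. For $j\in N$, it gives $|v_j^\top\sgn(\beta^*)|=\theta/2+o(1)$ and $\|v_j\|_1\le3$. All requirements on the design hold once $\kappa_0\ge4$.

\medskip\noindent\textbf{Part II: the matrix to be projected.}
Let $\Gamma=\hS$. In case (i) we also allow $\Gamma=H\hS H$. Put
\[
R=\Gamma-\Sigma^0,\qquad\tR_{kl}=(w^k)^\top Rw^l=(w^k)^\top\Gamma w^l\quad(k,l\in N).
\]
Let $a=2\tau^2\omega$ in case (i) and $a=\tau^2\pi$ in case (ii). Then $qa\to0$ and $\omega=O(a)$.

\begin{lemma}\label{noise}
There is a constant $L$, depending only on $\tau$, such that with probability tending to one, $\|R\|_{\max}\le La$ and
\begin{equation}\label{dom}
\min_k\tR_{kk}\le-a+o(a),\qquad
\max_k\Big\{-\tR_{kk}+\sum_{l\ne k}(|\tR_{kl}|-0.9a)_+\Big\}\le a+o(a).
\end{equation}
\end{lemma}
\begin{proof}
Matrix remainders are measured in maximum norm.

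In case (ii), $\bar U=(\pi/2)e_{k_1}+o(\pi)$ uniformly over coordinates, and $D=O(\pi^2+1/p)=o(\pi)$. Lemma \ref{bias} gives
\[
R=-\tfrac a2(e_{k_1}\one^\top+\one e_{k_1}^\top)+o_P(a).
\]
Since $\one^\top w^k=1$, the same formula holds for $\tR$ on $N\times N$. Thus $\tR_{k_1k_1}=-a+o_P(a)$, and all other entries are at most $a/2+o_P(a)$ in absolute value. The claims follow.

In case (i), Lemma \ref{bias} gives $\gamma=O_P(1/p)$. By Cauchy--Schwarz and $\max_j\|Y_j\|_2^2=O_P(n)$, we get $\|m\|_\infty=O_P(p^{-1/2})$. As $p\ge n$ and $\log p\to\infty$, \eqref{closure} yields $\hS=\hS^\circ+o_P(\omega)$. For the centred version,
\[
H\hS H=(YH)^\top(YH)/n-\tau^2H,\qquad YH=Y-(Y\one/p)\one^\top.
\]
Here $\|Y\one/p\|_2^2/n=O_P(1/p)$, because $\|X\one\|_2^2=O(nq)$. The same argument gives $H\hS H=\hS^\circ+o_P(\omega)$. Lemma \ref{dev} now bounds $\|R\|_{\max}$.

By Lemma \ref{dev} with $u=\theta g/q$, replacing $w^k$ by $e_k$ changes $\tR$ by $o_P(\omega)$. Since $\|X_k\|_2^2=O(n/q)$ for $k\in N$, the first term of \eqref{expand} is $O_P(\omega/\sqrt q)$ on $N\times N$. Its last term is $O_P(\omega^2)$. Therefore
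\[
\tR=\tau^2G+o_P(\omega),\qquad G_{kl}=B_{\cdot k}^\top B_{\cdot l}/(n\tau^2)-1_{\{k=l\}}.
\]
The variables $G_{kk}$ are independent and distributed as $\chi_n^2/n-1$. Since $1\ll\log p\ll n$, the moderate deviation principle for sample means \citep[Theorem 3.7.1]{dz98} gives, for each fixed $t>0$,
\[
\pr(G_{kk}\le-t\omega)=p^{-t^2/4+o(1)}.
\]
As $|N|\sim p$, it follows that $\min_kG_{kk}=-\{2+o_P(1)\}\omega$.

With probability tending to one, $\max_kG_{kk}\le C\omega$. Given $B_{\cdot k}$, the entries $G_{kl}$, $l\ne k$, are independent $N\{0,(1+G_{kk})/n\}$. When $G_{kk}\le C\omega$, each exceeds $t\omega$ in absolute value with conditional probability at most $p^{-t^2/2+o(1)}$. Call an off-diagonal entry large if $|G_{kl}|>7\omega/4$. Union bounds give the following probabilities, on the event $\max_kG_{kk}\le C\omega$:
\begin{itemize}
\item some row has two large entries: at most $p^{3-49/16+o(1)}$;
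\item some row with $G_{kk}\le-3\omega/2$ has a large entry: at most $p^{2-49/32-9/16+o(1)}$;
\item some off-diagonal entry has $|G_{kl}|>2.1\omega$: at most $p^{2-2.205+o(1)}$.
\end{itemize}
All three tend to zero. Recall that $0.9a=1.8\tau^2\omega$. In a row with no large entry, the sum in \eqref{dom} vanishes. In a row with one, the expression in braces is at most $\{1.5+0.3+o(1)\}\tau^2\omega<a$. This proves \eqref{dom}.
\end{proof}

\medskip\noindent\textbf{Part III: the form of every projection.}
Put $d=a/(1+\theta)^2$.

\begin{lemma}\label{force}
On the event of Lemma \ref{noise}, uniformly over projections $K=\Gamma+E$,
\[
\|E\|_{\max}=d+o(a),\qquad\sum_{j,l\in S_1}|E_{jl}-dg_jg_l|=o(aq^2).
\]
\end{lemma}
\begin{proof}
We first construct a symmetric $E'$ with $K'=\Gamma+E'\succeq0$ and $\|E'\|_{\max}\le d+o(a)$. Set
\[
E'_{jl}=dg_jg_l\quad(j,l\in T),\qquad E'_{jk}=d\eta_kg_j\quad(j\in T,\ k\in N).
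\]
Since $qa\to0$, we have $K'_{TT}\succeq I/10$ for large $n$. Let $F$ have columns $(K'w^k)_T$, $k\in N$. It does not depend on $E'_{NN}$, and $\|F\|_{\max}=O(a)$ because $\Sigma^0w^k=0$. So the entries of $F^\top(K'_{TT})^{-1}F$ are $O(qa^2)=o(a)$.

Let $a'=a+o(a)$ be the maximum in \eqref{dom}. Define
\[
Q_{kk}=\tR_{kk}+a',\qquad Q_{kl}=\sgn(\tR_{kl})(|\tR_{kl}|-0.9a)_+\quad(k\ne l).
\]
This matrix is symmetric and diagonally dominant with nonnegative diagonal, so $Q\succeq0$. For $k,l\in N$, set
\[
E'_{kl}=Q_{kl}-\tR_{kl}-\eta_k\eta_l(2\theta+\theta^2)d+\{F^\top(K'_{TT})^{-1}F\}_{kl}.
\]
Direct expansion gives $(w^k)^\top E'w^l=E'_{kl}+\eta_k\eta_l(2\theta+\theta^2)d$. In the basis formed by $e_j$, $j\in T$, and $w^k$, $k\in N$, the quadratic form $K'$ therefore has matrix
\[
\begin{pmatrix}K'_{TT}&F\\F^\top&Q+F^\top(K'_{TT})^{-1}F\end{pmatrix}\succeq0.
\]
The diagonal entries of $E'_{NN}$ equal $a-(2\theta+\theta^2)d+o(a)=d+o(a)$. Its other entries are at most
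\[
\{0.9(1+\theta)^2+2\theta+\theta^2\}d+o(a)\le0.98d+o(a)
\]
in absolute value. This completes the construction.

Consequently, every projection has $d'=\|E\|_{\max}\le d+o(a)$. Apply Lemma \ref{slack} with $w=w^k$, where $k$ minimizes $\tR_{kk}$. Keeping only the terms in $S_1\times S_1$ gives
\[
0\le\frac{\theta^2}{q^2}\sum_{j,l\in S_1}|E_{jl}-d'g_jg_l|\le(d'-d)(1+\theta)^2+o(a).
\]
Both conclusions follow.
\end{proof}

\medskip\noindent\textbf{Part IV: proof of (a).}
Work on the event of Lemma \ref{noise}, intersected with the event
\begin{equation}\label{score}
\|\zeta\|_\infty+\|(\hS^\circ-\Sigma)\beta^*\|_\infty\le C\sqrt q\,\omega=o(qa)
\end{equation}
from Lemma \ref{dev}. Below, $C_1,C_2,\dots$ depend only on $L$, and $n$ is large. We have $\|E\|_{\max}\le a$ and $\|R+E\|_{\max}\le(L+1)a$.

Let $\hb$ be a solution, and put $\Delta=\hb-\beta^*$ and $t=\|\Delta\|_\infty$. For a contrast $v$ supported on $T$, \eqref{kkt} and $\Sigma_{TT}=\Sigma_{TT}^0$ give
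\begin{equation}\label{test}
\lambda v^\top\hat z=v^\top\zeta-v^\top\Sigma^0\Delta-v^\top(R+E)\hb.
\end{equation}
Suppose that $\hb$ has at most $2s$ nonzero entries and $t\le t_0:=1/\{72(L+1)\}$. Then $\|\Delta\|_1\le3st\le4qt$, $\|\hb\|_1\le2q$, and $\hat z=z$ on $S_1$.

First take $v=z/q$. Since $\|v\|_1=1$ and $\|\Sigma^0v\|_\infty\le1/q$, \eqref{test} yields
\begin{equation}\label{lamup}
\lambda\le4t+C_1qa.
\end{equation}

Next take $v=e_{j_0}-\one_{S_1}/q-\kappa h/(2q)$. By \eqref{signs} and the definition of $X^0$,
\[
\|v\|_1\le\kappa,\qquad v^\top\hat z=\hat z_{j_0},\qquad\Sigma^0v=e_{j_0}/4-\one_{S_1}/q.
\]
Thus $|v^\top\Sigma^0\Delta|\le2t$ and $|v^\top(R+E)\Delta|\le4(L+1)t\kappa qa\le\kappa qa/18$. Because $v$ and $\beta^*$ are contrasts on $T$, we have $v^\top R\beta^*=v^\top(\hS^\circ-\Sigma)\beta^*$. By \eqref{score}, this term and $v^\top\zeta$ are $o(\kappa qa)$. Finally, Lemma \ref{force} gives
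\[
h^\top E\beta^*=d(h^\top g)(g^\top z)+o(aq^2)=dq^2/4+o(aq^2),
\]
so $|v^\top E\beta^*|\ge\kappa qd/8-o(\kappa qa)-3qa$. Since $d/a>8/9$, \eqref{test} implies
\[
\lambda\ge\kappa qa/18-3qa-2t.
\]
Combine this with \eqref{lamup} and take $\kappa_0\ge36(C_1+3)$. Then $t\ge\kappa qa/216$. Hence every solution with at most $2s$ nonzero entries satisfies
\begin{equation}\label{final}
t\ge t_*:=\min(t_0,\kappa qa/216).
\end{equation}
As $q\ge s/2$ and $a\ge\tau^2\delta$, we can choose $c=c(\tau)$ with $c\min(1,\kappa s\delta)<t_*/2$. This proves (a).

\medskip\noindent\textbf{Part V: proof of (b).}
Suppose $\hb$ has the signs $z^*=\sgn(\beta^*)$. The vectors $z^*$ and $\Delta$ are contrasts on $S$. Applying \eqref{test} with $v=e_j-\one_S/|S|$ for each $j\in S$ gives
\[
\|\Delta+\lambda z^*\|_\infty\le C_2qa(1+\|\hb\|_\infty).
\]
Since $\|\hb\|_\infty\le1+\lambda+\|\Delta+\lambda z^*\|_\infty$ and $qa\to0$, the left side is at most $C_3qa(1+\lambda)$. At the coordinate $j_+$,
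\[
0<\hb_{j_+}\le b-\lambda+C_3qa(1+\lambda).
\]
It follows that $\lambda\le b+C_4qa$ and $t\le b+C_5qa$. Take $\kappa_0\ge432C_5$. Then $C_5qa\le t_*/2$ for large $n$. If $b\le c\min(1,\kappa s\delta)$, we obtain $t<t_*$, contradicting \eqref{final}. \qed

\subsection*{Proof of Corollary \ref{cor}}
Part (a) follows from Theorem \ref{upper} and \eqref{kappa}, for both estimators. For (b), every subsequence has a further subsequence of one of two types, and it suffices to treat each.

Suppose $s^{3/2}\omega\to\infty$. Let $s'=\min(s,\lfloor\omega^{-5/6}\rfloor)$. Then $s'\to\infty$, $s'\omega\to0$ and $(s')^{3/2}\omega\to\infty$. Apply case (i) of Theorem \ref{lower} with $s'$ and $\kappa=\sqrt{s'}$. This also proves (b) for the centred estimator.

Suppose instead that $s^{3/2}\omega=O(1)$ and $s^{3/2}\pi\to\infty$, so that $s\to\infty$. Let $\pi'=\min(\pi,s^{-5/4})$. Then $s\pi'\to0$, $s^{3/2}\pi'\to\infty$ and $\omega=o(\pi')$. Eventually $p\pi'\ge n\omega\to\infty$. Apply case (ii) with $\pi'$ and $\kappa=\sqrt s$.

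In both cases the resulting designs belong to $\mathcal C$. \qed
\end{document}
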